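# Improved guarantees for preference-constrained oriented matching

Claude

*Autonomous unpublished manuscript*

## Abstract

In preference-constrained oriented matching, every node of a directed graph ranks its out-neighbors, and one seeks a largest matching in which no tail prefers another tail to its own head. Fleischer and Svitkina showed how to find such a matching of size $n/3$ in a complete graph on $n\ge2$ nodes. They obtained approximation ratios of $2/3$ for complete graphs and $1/3$ for arbitrary graphs. We give a polynomial-time algorithm that finds a matching of size at least $(n+2\,\mathrm{OPT})/5$ in such a complete graph, which raises the first ratio to $4/5$. On arbitrary graphs the same algorithm has ratio $2/3$. Under the Unique Games Conjecture, we show that it is NP-hard to achieve any constant ratio above $(e+2)/(e+3)<0.826$ on complete graphs, or above $e/(e+1)<0.732$ on bipartite graphs. For bipartite graphs we attain the latter bound up to any $\epsilon>0$.

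## 1 Introduction

We study the *preference-constrained oriented matching* problem of Fleischer and Svitkina [5]. An instance is a simple directed graph $G=(V,E)$ on $n$ nodes, possibly with antiparallel edges. Each node $u$ has a strict order $\succ_u$ on its out-neighbors, called its *list*. We view a matching as a bijection $\mu:A\to B$ from its *tails* to its *heads*. An edge $(u,v)$ *passes* a node $w$ if $w\succ_u v$, and a matching is *valid* if none of its edges passes one of its tails. The task is to find a valid matching of the largest possible size, denoted $\mathrm{OPT}$.

The main theorem of [5] states that if $G$ is complete and $n\geq 2$, then a valid matching of size at least $n/3$ can be found in polynomial time. Since $\mathrm{OPT}\le n/2$, this is a $2/3$-approximation. The same paper gives a $1/3$-approximation for arbitrary graphs and proves APX-hardness. We know of no later improvement of these bounds.

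As a function of $n$ alone, $n/3$ is best possible, because first choices may form disjoint 3-cycles [5]. Our main result is that a valid matching of size at least $(n+2\,\mathrm{OPT})/5$ can be found in polynomial time on complete graphs. This implies the theorem of [5], and the guarantee is strictly larger whenever $\mathrm{OPT}>n/3$. On arbitrary graphs our algorithm doubles the known ratio. We also prove limits on further improvement, and determine the approximation threshold when the underlying undirected graph is bipartite.

| Graphs | Ratio in [5] | Ratio here | NP-hard under the Unique Games Conjecture |
|---|---|---|---|
| complete | $2/3$ | $4/5$ | $\frac{e+2}{e+3}+\epsilon$ |
| arbitrary | $1/3$ | $2/3$ | $\frac{e}{e+1}+\epsilon$ |
| bipartite | $1/3$ | $\frac{e}{e+1}-\epsilon$ | $\frac{e}{e+1}+\epsilon$ |

The gaps in the first two rows remain open. A proof of the Unique Games Conjecture [9] has recently appeared in the preprint [14]. We keep it as an explicit hypothesis, used only in Section 3.

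**1.1 Related work.** The problem was introduced to repair a lower bound for coordination mechanisms [1]. It is also related to stable matching. Suppose each node ranks its incoming edges, all tied, above its outgoing edges. Then the valid matchings are those with no blocking edge between two matched nodes. Tan [16] showed how to find a largest such matching when there are no ties. With ties, a $2/3$-approximation is known for maximum weakly stable matching in bipartite graphs [13], and for its half-integral version in general graphs [2]. Rounding a half-integral matching can lose another factor of $2/3$, and the main difficulty here is to avoid this loss on odd cycles.

Our algorithm takes two ideas from [5]: enlarging the matching one edge at a time, and committing contested nodes to be heads. It combines them with blossom shrinking [4] and the Gallai–Edmonds decomposition [12].

The constant $1+1/e$ is known from stable marriage with one-sided ties, as an integrality gap [8] and as the ratio of Lam and Plaxton [11]. Section 4 adapts their method of deriving priorities from a linear program. Our reduction uses biased long codes and juntas in the manner of Dinur and Safra [3] and Khot and Regev [10].

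## 2 The size guarantee and the approximation algorithm

This section establishes the following results.

**THEOREM 2.1.** *If $G$ is a complete directed graph on $n\ge2$ nodes, then a valid matching $\mu$ with $|\mu|\ge(n+2\,\mathrm{OPT})/5$ can be found in polynomial time.*

Substituting $\mathrm{OPT}\ge|\mu|$ recovers $|\mu|\ge n/3$. Substituting $n\ge2\,\mathrm{OPT}$ gives

**COROLLARY 2.1.** *The problem has a polynomial-time $4/5$-approximation on complete directed graphs.*

**THEOREM 2.2.** *The problem has a polynomial-time $2/3$-approximation on arbitrary directed graphs.*

We use the Gallai–Edmonds theorem [12] in the following form. In an undirected multigraph, let $D$ be the set of vertices left exposed by some maximum matching, and let $T$ be the set of vertices outside $D$ with a neighbor in $D$. Every component of the subgraph induced by $D$ is *factor-critical*: deleting any one of its vertices leaves a graph with a perfect matching. Every maximum matching matches $T$ into distinct components of $D$, and covers all but one vertex of each component by edges inside that component. We also use the standard fact that, for any maximum matching, $D$ consists of the vertices reachable from exposed vertices by alternating paths of even length.

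The algorithm starts from the empty matching and calls *Augment* (Algorithm 1) until it returns *done*. This procedure maintains the following objects.

- A set $S$ of nodes that may not be tails.
- A partition of $V\setminus S$ into *blocks* of odd size.
- An initial segment $L(u)$ of the list of each node $u$, empty if $u\in S$. The edges $(u,v)$ with $v\in L(u)$ are *open*.
- For each block $K$ and each $z\in K$, a perfect matching $N_z$ of $K-z$ consisting of open edges.

Let $H$ be the undirected multigraph obtained from the open edges by contracting each block. We speak of *vertices* of $H$ and *nodes* of $G$. Let $d$ be the number of vertices exposed by a maximum matching of $H$. The sets $D$ and $T$ refer to $H$, and we identify a set of vertices with the set of nodes that it contains.

A matching $M$ of $H$ is *expanded* by adding $N_z$ for each block $K$, where $z$ is the node of $K$ covered by $M$, or any node of $K$ if there is none. The expansion of a maximum matching has $(n-d)/2$ edges.

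A *tight matching* of a block $K$ is a matching $N$ of open edges inside $K$ that covers all but one of its nodes, and whose edges pass only nodes of $S$ and heads of $N$. It is *near* if, for some $w\in K$, at most four of its heads are not heads of $N_w$. There are three operations.

**Open.** Take a near tight matching $N$ of a block, with exposed node $z$, such that $L(z)$ contains only nodes of $S$ and heads of $N$ and is not the whole list of $z$. Set $N_z=N$ and extend $L(z)$ by one entry.

**Reserve.** Take a one-node block $\{a\}$ outside $D$. Move $a$ to $S$ and set $L(a)=\emptyset$.

**Shrink.** Take a component $K$ of $D$ that is not a single block. (It may be a single node of $S$.) For each $z\in K$, delete the vertex containing $z$ from this component, take a perfect matching of the rest, and expand it inside $K$ so that $z$ is exposed. This is the new $N_z$. Remove the nodes of $K$ from $S$ and make $K$ one block. For each $u\notin K$ with $L(u)\cap K\ne\emptyset$, cut $L(u)$ just after its first node in $K$.

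Reserve and Shrink are *applicable* only if they leave both $d$ and the node set $D$ unchanged. Open is applicable whenever its conditions are met.

---
**Algorithm 1** *Augment*($\mu$), for a valid matching $\mu:A\to B$.

1. Set $S=V\setminus A$. Make each $a\in A$ a block, with $L(a)$ ending at $\mu(a)$.
2. While some operation is applicable, apply it. If $d$ decreases, return the expansion of a maximum matching of $H$.
3. Return *done*.
---

After line 1 we have $(n-d)/2=|\mu|$. Until $d$ decreases, the set $D$ never loses a node, because Open deletes no edge. The procedure maintains three invariants up to that point, and the first two also survive the operation that decreases $d$.

- **I** An open edge with tail $z$ passes only nodes of $S$ and heads of $N_z$.
- **II** Each $N_z$ is valid, and if $L(z)\neq\emptyset$, then no edge of $N_z$ passes $z$.
- **III** Each block with more than one node lies in $D$.

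**LEMMA 2.1.** *The invariants hold as stated, and every expansion is a valid matching.*

*Proof.* We first derive validity from I and II. Suppose an edge of an expansion has its tail $u$ in a block $K$ and passes $w$. Let $N_z$ be the matching used in $K$. By I, either $w\in S$, so that $w$ is not a tail, or $w\in K$. Suppose $w\in K$. If $u=z$, then $w$ is a head of $N_z$. If $u\ne z$, then II shows that $w$ is a head of $N_z$, or that $w=z$ and $L(z)=\emptyset$. In no case is $w$ a tail.

The invariants hold after line 1 because $\mu$ is valid. Open and Reserve preserve I and II by their definitions. Invariant III is preserved because new blocks lie in $D$, and $D$ loses no nodes.

It remains to check I and II for Shrink. If $u\notin K$ has an open edge into $K$, then $u$ lies in $T$ and is a one-node block by III. Cutting its list therefore destroys no stored matching, and afterwards no open edge with tail outside $K$ passes a node of $K$. So I and II hold outside $K$.

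Now let $z\in K$. The new $N_z$ is valid by the first paragraph. If $z$ was in $S$, then $L(z)=\emptyset$ and nothing else is required. Otherwise, the heads of the new $N_z$ include the old heads and all nodes removed from $S$, which gives I. An open edge passing $z$ must have its tail in the old block of $z$. The edges of the new $N_z$ with tails in that block are those of the old $N_z$, which gives II. $\square$

**LEMMA 2.2.** *Augment runs in polynomial time.*

*Proof.* After line 1, a node enters $S$ only while outside $D$, and leaves $S$ only while inside $D$. Each of these therefore happens at most once per node. Every Shrink removes a node from $S$ or reduces the number of vertices of $H$, which never increases. So Reserve and Shrink are applied at most $3n$ times in total, and there are at most $|E|$ consecutive applications of Open.

Applicability of Reserve and Shrink is tested by maximum matching computations. For Open, there are polynomially many choices for the exposed node and the head set of a near tight matching. For each choice, finding the tight matching is a bipartite matching problem. $\square$

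The next lemma will show that Reserve or Shrink is applicable.

**LEMMA 2.3.** *Let $M$ be a maximum matching of a multigraph, and let $z$ be an exposed vertex. Let $F$ be a set of edges outside $M$, each having an end in $T$ that is joined to $z$ by an edge outside $F$. Then deleting $F$ changes neither $d$ nor $D$.*

*Proof.* The matching $M$ stays maximum, so $D$ cannot grow. Take $v\in D$ and an even alternating path from an exposed vertex to $v$. If the path meets $F$, consider its last edge in $F$, and let $t\in T$ be the end given by the hypothesis. Vertices at even positions on the path belong to $D$, so $t$ is at an odd position and is the later end of this edge. Replace the part of the path before $t$ by the edge from $z$ to $t$. The result is an even alternating path to $v$ that avoids $F$. $\square$

From now on, consider the state in which *Augment* returns *done*, and fix an optimal valid matching $\mu^*:A^*\to B^*$. By III, every vertex of $T$ is a single node. For the analysis only, choose a maximum matching $M$ of $H$ by the following criteria, in order of priority.

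1. As many nodes of $T$ as possible are heads.
2. The sum, over edges of $M$ with tail in $T$, of the position of the head in the tail's list is minimum.
3. As many edges of $M$ with head in $T$ as possible belong to $\mu^*$.

Let $\mu'$ be an expansion of $M$, so that $|\mu'|=|\mu|$. A component of $D$ is *free* if $M$ matches no vertex of $T$ into it. There are exactly $d=n-2|\mu|$ free components.

**LEMMA 2.4.** *Let $K$ be a free component.*

*(a) If $(z,t)$ is open, $z\in K$ and $t\notin K$, then $t\in S$ and $(z,t)\notin\mu^*$.*

*(b) No edge of $\mu'$ with tail outside $K$ passes a node of $K$.*

*(c) $K$ is a single block.*

*Proof.* Given an edge between $K$ and a node $t\in T$, we can rematch inside $K$ to expose the end of that edge, and then use it in place of the edge of $M$ at $t$. This *exchange* gives a maximum matching with the same edges at all other nodes of $T$.

(a) Here $t\in T$. If $t$ were a tail in $M$, the exchange with $(z,t)$ would improve criterion 1. So $t$ is a head. If $(z,t)\in\mu^*$, the exchange would preserve criteria 1 and 2 and improve criterion 3. If $t\notin S$, rematch $K$ to expose the vertex containing $z$, and apply Lemma 2.3 to the open edges with tail $t$. It shows that Reserve is applicable to $t$, a contradiction.

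(b) Suppose that $(t,v)\in\mu'$ passes $z\in K$ and that $t\notin K$. Then $(t,z)$ is open, so $t\in T$ and $(t,v)\in M$. The exchange with $(t,z)$ preserves criterion 1 and improves criterion 2.

(c) Contracting $K$ changes none of $d$, $D$ and $T$. Indeed, maximum matchings of $H$ project to the contracted graph, and matchings of that graph lift to $H$, with the same number of exposed vertices. The image of $M$ exposes $K$. Each edge cut by Shrink passes a node of $K$, so it lies outside $M$ by (b). Its tail is in $T$ and keeps an open edge into $K$. By Lemma 2.3, Shrink would be applicable if $K$ were not already a block. $\square$

**LEMMA 2.5.** *If $K$ is a free block with $2k+1$ nodes, then $2|K\cap A^*|\le3k$. If $G$ is complete and $n\ge2$, the inequality is strict.*

*Proof.* Put $X=K\cap A^*$ and $Y=K\setminus A^*$, and assume $2|X|\ge3k$. We show that equality holds, and then derive a contradiction for complete graphs. By Lemma 2.4(a),
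$$u\in X\text{ and }\mu^*(u)\in L(u)\quad\Longrightarrow\quad\mu^*(u)\in Y.\tag{1}$$

*Counting.* Let $N$ be any tight matching of $K$, let $z$ be its exposed node, and let $\lambda$ be the number of nodes of $Y$ that are not heads of $N$. If an edge of $N$ with tail $u\in X$ passes $\mu^*(u)$, then (1) and tightness show that $\mu^*(u)$ is a head in $Y$. Call an edge *double* if both its ends are in $A^*$. A double edge with tail $u$ passes $\mu^*(u)$, because $\mu^*$ is valid. So $N$ has at most $|Y|-\lambda$ double edges. Each of its other edges contains a node of $Y-z$. Hence $k\le2|Y|-\lambda-[z\in Y]$, where the bracket denotes an indicator. Equivalently,
$$\lambda+[z\in Y]\le3k+2-2|X|\le2.\tag{2}$$

Call a tail $u$ *settled* if $u\in X$ and its edge does not pass $\mu^*(u)$. Such an edge passes no node of $X$.

If $z\in Y$, then $\lambda\ge1$, so equality holds throughout this count. In that case $2|X|=3k$, and every node of $Y-z$ is a head and equals $\mu^*(u)$ for the tail $u$ of a double edge. Consequently no other tail $u'$ has $\mu^*(u')$ among the heads. All tails are in $X$, so every node of $Y-z$ is matched to a settled tail.

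*Two moves.* Suppose that $z\in X$, that $\mu^*(z)$ is a head of $N$, and that $(z,\mu^*(z))$ is open and passes only heads and nodes of $S$. A *swap* puts this edge in place of the edge entering $\mu^*(z)$. The result is tight, has the same heads, and shares one more edge with $\mu^*$. Thus every sequence of swaps is finite.

The *blocker* of $z$ is the first node of $L(z)$, if any, that is neither in $S$ nor a head of $N$. By Lemma 2.4(a) it lies in $K$, so it is a tail of $N$. If $N$ is near and $z$ has no blocker, then $L(z)$ is the whole list of $z$, since Open is not applicable. We obtain the following fact.

(∗) *If $N$ is near, $z\in X$, and no swap is possible, then $z$ has a blocker $a$, the edge $(z,a)$ does not pass $\mu^*(z)$, and $a\in Y$.*

Indeed, if $z$ had no blocker or $\mu^*(z)$ preceded it, then (1) would make a swap possible. The validity of $\mu^*$ then gives $a\notin A^*$.

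If $z$ has a blocker $a$, a *push* replaces the edge $(a,b)$ of $N$ by $(z,a)$, exposing $b$. Then, as long as some edge passes the exposed node, it redirects one such edge to that node, exposing the edge's former head. Each redirection moves a tail up its list, so the process ends. The final matching is tight, and $a$ is its only possible new head.

*Equality holds.* Some stored matching $N_w$ of $K$ is tight. This is trivial for $k=0$. Otherwise take any $w\in K$ with $L(w)\ne\emptyset$ and use I and II. Every matching obtained from $N_w$ by swaps and at most four pushes is near.

Starting from $N_w$, and as long as the exposed node is in $X$, swap if possible and push otherwise. By (∗), each push begins by turning a tail in $Y$ into a head. So it either ends by exposing a node of $Y$ or reduces $\lambda$. Initially $\lambda\le2$. Moreover, no near tight matching has $\lambda=0$, since performing all possible swaps would then contradict (∗). After at most two pushes we therefore reach a tight matching whose exposed node $z$ is in $Y$. As shown above, this gives $2|X|=3k$.

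*Complete graphs.* Suppose first that this node $z$ has no blocker. Then $L(z)=V-z$ consists of heads and nodes of $S$. There are thus no tails, so $K=\{z\}$ and $S=V-z$. Now $H$ is a star with center $z$ and at least one edge, contradicting $z\in D$.

So $z$ has a blocker $a\in X$, and we push. If the node $b$ released first is in $Y$, we begin by redirecting the double edge whose tail $u$ satisfies $\mu^*(u)=b$. This settles $u$ and exposes a node of $X$. Whether or not this step is needed, we reach a matching with the following property: the exposed node is in $X$, and every head in $Y$ has a settled tail.

Further redirections preserve this property and the set of heads in $Y$, because the edges of settled tails pass no node of $X$. Swaps preserve both as well. Finish the push and perform all possible swaps. By (∗), the exposed node $z'$ now has a blocker in $Y$, which must be $z$.

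Push once more. The new tail $z'$ is settled by (∗). The former head of $z$ is in $X$, because $z$ was not settled. So the property again holds throughout the redirections, and all nodes of $Y$ end up as heads. We have reached $\lambda=0$ with at most four pushes, a contradiction. $\square$

We can now prove both theorems.

*Proof of Theorem 2.2.* By Lemmas 2.1 and 2.2, the algorithm outputs a valid matching $\mu$ in polynomial time. The nodes outside the free blocks are perfectly matched by a subset $\mu_0$ of $\mu'$. A double edge $(a,b)\in\mu_0$ passes $\mu^*(a)$. By Lemma 2.4(b) and the validity of $\mu'$, the node $\mu^*(a)$ is the head of an edge of $\mu_0$. That edge is not double, and distinct double edges give distinct such edges. So at most half of the edges of $\mu_0$ are double, and $\mu_0$ covers at most $\frac32|\mu_0|$ nodes of $A^*$. Adding the bound of Lemma 2.5 for every free block gives $2\,\mathrm{OPT}\le3|\mu|$. $\square$

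*Proof of Theorem 2.1.* In the same sum, the strict form of Lemma 2.5 saves one unit for each of the $n-2|\mu|$ free blocks. Hence $2\,\mathrm{OPT}\le3|\mu|-(n-2|\mu|)=5|\mu|-n$. $\square$

The constant in Theorem 2.2 cannot be improved by a better analysis of the stopping condition.

**EXAMPLE 2.1.** For $1\le i\le m$, let $a_i$ have the list $(b_i,c_i)$, let $a'_i$ have the list $(b_i,u,t_i)$, and let $c_i$ have the list $(t'_i)$. Let $u$ have the list $(v)$, and leave all other lists empty. The edges $(a_i,b_i)$, $(a'_i,t_i)$, $(c_i,t'_i)$ form a valid matching of size $3m$. Now run *Augment* on the $2m+1$ edges $(a_i,c_i)$, $(a'_i,b_i)$, $(u,v)$. It can only open the edges $(a'_i,u)$ and remove the isolated nodes $t_i,t'_i$ from $S$, so it returns *done*.

## 3 Hardness of approximation

A Unique Games instance is a bipartite graph with sides $U$ and $W$, together with a bijection of a label set $[R]$ on each edge. A labeling satisfies an edge if the bijection carries the label of one end to the label of the other. The Unique Games Conjecture states that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish instances where some labeling satisfies a $1-\gamma$ fraction of the edges from instances where none satisfies more than a $\gamma$ fraction. We reduce from this problem. Notation in this section is independent of Section 2.

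Let $P_p$ be the distribution on subsets of $[R]$ that includes each element independently with probability $p$. We use the following standard consequence of Russo's lemma [15] and Friedgut's theorem [6]; see [3].

**Junta theorem.** *For $0<p<p'<1$ and $\eta>0$ there is a constant $c\ge2$, independent of $R$, with the following property. For every upward-closed family $\mathcal U$ of subsets of $[R]$, there are $q\in[p,p']$ and a family $\mathcal J$ depending on at most $c$ coordinates such that $P_q(\mathcal U\triangle\mathcal J)\le\eta$.*

Fix an integer $Q\ge4$ and a small $\delta>0$. Put $b=\lceil Q/e\rceil$ and $h=\sum_{j=b+1}^Q1/j$. Then $h\le1$, and as $Q\to\infty$ we have $h\to1$ and $b/Q\to1/e$. Choose $J$ with $(1-\delta/2)^J\le\delta$, and set
$$\eta=\frac{\delta}{2J},\qquad r=\left\lceil\frac{15J}{\delta}\right\rceil,\qquad\ell=r^r,\qquad\gamma=\frac{\delta}{\ell^2c^2},$$
where $c$ is the junta constant for $b/Q$, $(b+1)/Q$ and $\eta$.

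Define a random walk $\omega=(w_0,\dots,w_{\ell-1})$ on $W$ as follows. It starts at the $W$-end of a uniformly random edge. Each step follows a random edge to $U$ and a random edge back, and we regard these edges as part of $\omega$. The walk is stationary and reversible, and each edge that it traverses is uniformly distributed. Let $\pi_i$ be the composition of the bijections along the walk from $w_0$ to $w_i$.

The graph $G$ has *items*, *agents* and *sinks*. Items and agents come in weighted types.

- An item type $(w,j,Z)$ has $w\in W$, $b<j\le Q$ and $Z\subseteq[R]$. Its weight is $\Pr[w_0=w]\,P_{j/Q}(Z)/j$. We say that its items lie *over* $w$.
- An agent type $(\omega,\tau)$ has $\tau\in[Q]^R$ and weight $\Pr[\omega]\,Q^{-R}$. For this type, write $Z_j=\{x:\tau_x\le j\}$.

Item types have total weight $h$, and agent types have total weight $1$. Let $\Lambda$ be the number of types divided by $\delta$, rounded up. The number of nodes of a type is $\Lambda$ times its weight, rounded up for items and down for agents. The total rounding error is at most $\delta\Lambda$, and $G$ has polynomial size.

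Every item and every agent has a private sink, and sinks have empty lists. An item lists only its sink. An agent of type $(\omega,\tau)$ lists the following nodes, omitting repetitions:

1. for $j=Q,Q-1,\dots,b+1$, the items of type $(w_0,j,Z_j)$;
2. for $i=0,\dots,\ell-1$, the items of all types $(w_i,j,Z)$ with $Z\supseteq\pi_i(Z_b)$;
3. its sink.

The graph is bipartite, with the agents and the sinks of items on one side.

**LEMMA 3.1.** *If a labeling $\phi$ satisfies a $1-\gamma$ fraction of the edges, then $G$ has a valid matching of size at least $\Lambda(h+b/Q-2\delta)$ that uses at most $\Lambda(2b/Q+\delta)$ sinks.*

*Proof.* Match each item of a type $(w,j,Z)$ with $\phi(w)\notin Z$ to its sink. These types have weight $\sum_j(1-j/Q)/j=h-1+b/Q\le b/Q$.

Match each agent with $\tau_{\phi(w_0)}=j>b$ to an item of type $(w_0,j,Z_j)$. The agent types sent to an item type $(w,j,Z)$ with $\phi(w)\in Z$ have exactly its weight, so there are enough items. Finally, match each agent with $\tau_{\phi(w_0)}\le b$ to its sink, provided that $\phi$ satisfies all edges of its walk. The omitted agent types have weight at most $2\ell\gamma\le\delta$.

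Every node passed by these edges is an item of a type $(w,j,Z)$ with $\phi(w)\in Z$, so it is not a tail. Adding the weights and allowing for rounding gives both bounds. $\square$

For the converse we need a fact about the walk.

**LEMMA 3.2.** *For every $\Gamma\subseteq W$ there is a set $C\supseteq\Gamma$ such that, with probability at least $1-\delta$, either $w_0\notin C$, or $\omega$ visits $\Gamma$ at least $J$ times and stays in $C$ up to the $J$-th visit.*

*Proof.* Extend the walk to a two-sided stationary one, and let $n_t$ count its visits to $\Gamma$ at times in $[0,t)$. The events $n_t<2J\le n_{rt}$, for $t=1,r,\dots,r^{r-1}$, are disjoint. Fix such a $t$ whose event has probability at most $1/r$. Define
$$C=\Gamma\cup\{w:\Pr[n_t\ge J\mid w_0=w]\ge1/2\},\qquad\beta=\Pr[w_0\in C,\ n_t<2J].$$

For $0\le s<r$, let $E_s$ be the event that there is a visit in $(st-t,st]$ and there are fewer than $2J$ visits in $[st,st+rt)$. At most $2J$ of these events occur together, since each later one contributes a distinct visit to the second interval of the earliest. By stationarity, $\Pr[E_0]\le2J/r$.

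Conditioned on $w_0=w\in C$, the past and the future are independent. By reversibility, there is then a visit in $(-t,0]$ with probability at least $1/2$. Thus $\Pr[w_0\in C,\ n_{rt}<2J]\le4J/r$, and $\beta\le(4J+1)/r$.

Suppose the walk starts in $C$ and first leaves it at a time $\sigma$ before the $J$-th visit. With conditional probability at least $1/2$ there are fewer than $J$ visits in $[\sigma,\sigma+t)$, and then $n_t<2J$. So such an early exit has probability at most $2\beta$. Since $t\le\ell$, the total failure probability is at most $3\beta\le15J/r\le\delta$. $\square$

**LEMMA 3.3.** *If no labeling satisfies more than a $\gamma$ fraction of the edges, then every valid matching of $G$ has size at most $\Lambda(1+6\delta)$.*

*Proof.* Fix a valid matching, and let $\mathcal F_{w,j}$ consist of the sets $Z$ for which some item of type $(w,j,Z)$ is a tail. Let $\Gamma$ contain those $w$ with $P_{j/Q}(\mathcal F_{w,j})\ge\delta$ for some $j$. For $w\in\Gamma$, fix such a $j$, and let $\mathcal U_w$ be the family of sets contained in no member of $\mathcal F_{w,j}$. This family is upward closed and disjoint from $\mathcal F_{w,j}$, so $P_q(\mathcal U_w)\le1-\delta$ for all $q\le(b+1)/Q$. The junta theorem gives $q_w\in[b/Q,(b+1)/Q]$ and a family $\mathcal J_w$ depending on a set $I_w$ of at most $c$ coordinates. Put $I_w=\emptyset$ for $w\notin\Gamma$.

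We claim that the sets $\pi_i^{-1}(I_{w_i})$ are pairwise disjoint with probability at least $1-\delta$. Let $g(w,x)=[x\in I_w]$. Let $(\mathcal Ag)(u,x)$ be the average of $g(w,x')$ over the edges $uw$ at $u$, where $x'$ corresponds to $x$ across the edge. With the stationary measures on vertices and the counting measure on labels, the operator $\mathcal A$ has norm at most $1$.

Label each $w$ by a random element of $I_w$ (arbitrarily if $I_w=\emptyset$), and each $u$ by a maximizer of $(\mathcal Ag)(u,\cdot)$. This shows that $\mathbb E_u\max_x(\mathcal Ag)(u,x)\le c\gamma$. Since $\sum_x(\mathcal Ag)(u,x)\le c$, we get $\|\mathcal Ag\|^2\le c^2\gamma$. The eigenvalues of $\mathcal A^*\mathcal A$ lie in $[0,1]$, so for $i<i'$,
$$\mathbb E\,\big|\pi_i^{-1}(I_{w_i})\cap\pi_{i'}^{-1}(I_{w_{i'}})\big|=\langle g,(\mathcal A^*\mathcal A)^{i'-i}g\rangle\le\|\mathcal Ag\|^2\le c^2\gamma.$$
A union bound proves the claim.

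Take $C$ from Lemma 3.2. Fix a walk that starts in $C$ and satisfies both that lemma and the claim, and consider the indices $i$ of its first $J$ visits to $\Gamma$. If $\pi_i(Z_b)\notin\mathcal U_{w_i}$ for one of them, then the agent's list contains a tail by the end of stage $i$ of its second part. The agent can then be matched only to an item over $C$.

To bound the probability that this fails, generate $Z_b$ by thresholding independent uniform variables in $[0,1]$, one per label, at $b/Q$. Let $Z^{(i)}\supseteq Z_b$ be obtained by thresholding the same variables at $q_{w_i}$. If $\pi_i(Z_b)\in\mathcal U_{w_i}$, then also $\pi_i(Z^{(i)})\in\mathcal U_{w_i}$. The $J$ events $\pi_i(Z^{(i)})\in\mathcal J_{w_i}$ depend on disjoint sets of variables, and each has probability at most $1-\delta+\eta$. Hence all $J$ conditions $\pi_i(Z_b)\in\mathcal U_{w_i}$ hold with probability at most $(1-\delta+\eta)^J+J\eta\le2\delta$.

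Every edge of the matching therefore contains a node from one of four groups:

- items over $C$, of weight at most $\Pr[w_0\in C]$;
- items over $W\setminus C$ whose type contains a tail, of weight at most $\delta h\le\delta$;
- agents with $w_0\notin C$, of weight $1-\Pr[w_0\in C]$;
- the exceptional agents above, of weight at most $4\delta$.

Rounding adds at most $\delta\Lambda$ nodes. $\square$

**THEOREM 3.1.** *Assume the Unique Games Conjecture, and let $\epsilon>0$. It is NP-hard to approximate the problem within $\frac e{e+1}+\epsilon$ on bipartite graphs, and within $\frac{e+2}{e+3}+\epsilon$ on complete graphs.*

*Proof.* The first statement follows from Lemmas 3.1 and 3.3, with $Q$ large and $\delta$ small.

For the second, delete the sinks and add $m=\lceil\Lambda(2b/Q+\delta)\rceil$ triples $s_i,s'_i,s''_i$ whose first choices form cycles $s_i\to s'_i\to s''_i\to s_i$, as in the tight example of [5]. In every list, replace the private sink by $s_1,\dots,s_m$. Complete all lists arbitrarily to obtain a complete graph $G'$.

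The matching of Lemma 3.1 can use distinct nodes $s_i$ in place of its sinks, and it stays valid when the $m$ edges $(s'_i,s''_i)$ are added. Conversely, a valid matching of $G'$ has at most one tail in each triple. Delete the edges with these tails, and redirect every remaining edge that is not in $G$ to the private sink of its tail. No edge passes a new node, so the result is valid in $G$. Both bounds thus increase by $m$, and their ratio tends to $(1+2/e)/(1+3/e)$. $\square$

## 4 An optimal ratio for bipartite graphs

In this section we adapt the method of Lam and Plaxton [11] to show that the first bound of Theorem 3.1 is sharp.

**THEOREM 4.1.** *If the underlying undirected graph of $G$ is bipartite, then for every $\epsilon>0$ a valid matching of size at least $\mathrm{OPT}/(1+1/e+\epsilon)$ can be found in time polynomial in $n$ and $1/\epsilon$.*

*Proof.* We may assume that $1/\epsilon$ is an integer. For $x\in\mathbb R_{\ge0}^E$, write $y_v=\sum_wx_{vw}$ and $t(u,v)=1-\sum_{w\preceq_uv}x_{uw}$. Maximize $\sum_{(u,v)\in E}x_{uv}$ subject to
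$$y_v+\sum_ux_{uv}\le1\quad(v\in V),\qquad y_v\le t(u,v)\quad((u,v)\in E).$$
Every valid matching is feasible, so an optimal $x$ has value at least $\mathrm{OPT}$. For fixed $u$, the intervals $[t(u,v),t(u,v)+x_{uv})$ are disjoint subsets of $[0,1)$, and $t(u,\cdot)$ is nondecreasing along the list of $u$.

Replace each edge $(u,v)$ by one copy for each *level* $p\in\{0,\epsilon,\dots,1\}$ with $p\ge t(u,v)$. Each node prefers incoming copies to outgoing ones. It ranks incoming copies by decreasing level, breaking ties arbitrarily. It ranks outgoing copies by increasing level, and within a level by its list. Compute a stable matching $\mu$ of this bipartite multigraph by the Gale–Shapley algorithm [7].

This matching is valid. If a chosen copy of $(u,v)$ passed a tail $a$, then the copy of $(u,a)$ at the same level would exist and would block $\mu$.

For a matched node $v$, let $p_v$ be the level of its edge. A head $v$ satisfies $y_v\le p_v$. Put $q_u=\min(1,1-p_u+\epsilon)$ for a tail $u$, and $q_u=0$ for an unmatched node. Call $(u,v)$ *early* if $u$ is not a head and $t(u,v)<1-q_u$. In that case $u$ would prefer the copy of $(u,v)$ at level $1-q_u$ to its current state. By stability, $v$ is a head with $p_v\ge1-q_u>y_v$.

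For an early edge, charge the fraction $(p_v-y_v)/(1-y_v)$ of $x_{uv}$ to $v$ and the rest to $u$. For any other edge, charge all of $x_{uv}$ to $u$. A head $v$ has incoming mass at most $1-y_v$, so its charge is at most $y_v+(p_v-y_v)=p_v$. If $u$ is not a head, the fraction of $x_{uv}$ charged to it is at most $\min(1,q_u/(1-s))$ for every $s$ in the interval of $(u,v)$. An unmatched node is therefore charged nothing, and a tail is charged at most
$$\int_0^1\min\Big(1,\frac{q_u}{1-s}\Big)\,ds=q_u-q_u\ln q_u\le q_u+\frac1e.$$
The two ends of each edge of $\mu$ thus receive at most $1+\epsilon+1/e$ in total. $\square$
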